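\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\renewcommand{\thesection}{\Roman{section}}
\begin{document}

\title{The Range of Wigner--Dyson Statistics\\ in the Rosenzweig--Porter Matrix Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many consecutive levels of the Rosenzweig--Porter model obey Wigner--Dyson statistics, in the sense that no test can tell their spacings from those of a Gaussian ensemble. The model is an $N\times N$ random diagonal matrix plus a weak GOE, GUE or GSE matrix. Let $t$ be the off-diagonal variance in units of the squared level spacing, with $t\to\infty$ and $t\le N^{1-\kappa}$ for a fixed $\kappa>0$. We consider $L$ consecutive spacings at an energy where the bounded density of the diagonal entries is smooth and positive. For a typical fixed diagonal, unfolded with its own density of states, the total variation distance from the Wigner--Dyson law tends to $0$ if $L\ll t$ and to $1$ if $L\gg t$. With ensemble unfolding the threshold is $\sqrt t$, and we compute the limiting distance there. A sample-dependent polynomial correction of degree $p$ moves the threshold to $t^{(2p+1)/(2p+2)}$ and no further.
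\end{abstract}

\section{Introduction}

Wigner and Dyson proposed that the levels of a complex quantum system are correlated like the eigenvalues of a large Gaussian matrix \cite{Mehta}. In a concrete system this can hold only for level sequences of limited length. That length is usually identified with the Thouless energy, measured in level spacings.

The simplest ensemble in which the length can be tuned is that of Rosenzweig and Porter (RP) \cite{RP},
\begin{equation}\label{model}
H={\rm diag}(a_1,\dots,a_N)+\sqrt t\,W .
\end{equation}
Here $W$ belongs to the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$), with $\E|W_{jl}|^2=1$ for $j\ne l$ and $\E W_{jj}^2=2/\beta$. We take $a_j=N\varrho(E_0)\varepsilon_j$, where the $\varepsilon_j$ are independent of each other and of $W$ and have density $\varrho$. The mean spacing at the energy $E_0$ is then one. The eigenvalues are $x_1<\dots<x_N$, Kramers pairs being counted once, and we look at those following the label $k=\lceil N\int_{-\infty}^{E_0}\varrho\rceil$.

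For fixed $t$ and $\beta=2$ the two-point function is known exactly \cite{exact}. Altland, Janssen and Shapiro \cite{AJS}, whose parameter is $c=1/(2\pi t)$, explained its structure by perturbation theory. They found a Wigner--Dyson term together with a Lorentzian of width $1/c$, which comes from the broadened diagonal entries. The Lorentzian dominates already at $1/\sqrt c$ spacings. They concluded that Wigner--Dyson statistics end there, and not at $1/c$ as had been stated before. They expected similar behavior for $\beta=1,4$. The range $t=N^D$, $0<D<1$, has since become a standard example of a non-ergodic extended phase \cite{KKCA}, and in that literature the Thouless energy is taken to be of order $t$ \cite{replica}.

Rigorous results cover a fixed number of levels \cite{LY,LSY} and smooth linear statistics \cite{DJ,HL}. They leave open whether some other statistic of a long sequence deviates earlier. In the present paper we treat all statistics at once, by means of the total variation distance $\tv\in[0,1]$ between the laws of two random vectors.

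The reference law is defined as follows. Let $\xi_j$ be the ordered eigenvalues of $\pi^{-1}\sqrt n\,W$ in dimension $n$, labelled so that $\xi_0$ is the $\lceil n/2\rceil$-th. Put $\Xi^n=(\xi_j-\xi_0)_{j=1}^L$. We will see that $\Xi^n$ converges in total variation as $n\to\infty$. Its limit $S=(S_j)_{j=1}^L$ is the Wigner--Dyson sequence of unit density.

The RP levels have to be unfolded. For a finite measure $\nu$ put $m_0(z)=\int\nu(dy)/(y-z)$. The equation
\begin{equation}\label{dyson}
m_s(z)=m_0\big(z+s\,m_s(z)\big),\qquad \im z>0,\quad \im m_s>0,
\end{equation}
has a unique solution. For $s>0$ it is the Stieltjes transform of a measure with continuous density $\rho_s$ and distribution function $\cN_s$ \cite{Biane}. Let $\gamma$ be the smallest solution of $\cN_t(\gamma)=k$, and set $\cU_\nu(y)=\cN_t(\gamma+y)-k$. With $\nu=\sum_j\delta_{a_j}$ and $\nu^*=\E\nu$, the sample-unfolded and the ensemble-unfolded sequences are
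\[
Y=\big(\cU_\nu(x_{k+j}-x_k)\big)_{j=1}^L,\qquad X=\big(\cU_{\nu^*}(x_{k+j}-x_k)\big)_{j=1}^L .
\]

\begin{theorem}\label{main}
Let $\beta\in\{1,2,4\}$. Let $\varrho$ be bounded, $C^2$ near $E_0$, and positive at $E_0$. Let $N,t\to\infty$ with $t\le N^{1-\kappa}$ for a fixed $\kappa>0$, and let $1\le L\le N-k$.
\begin{itemize}
\item[(a)] Conditionally on the $a_j$, the distance $\tv(Y,S)$ tends in probability to $0$ if $L/t\to0$, and to $1$ if $L/t\to\infty$.
\item[(b)] Fix an integer $p\ge0$ and put $L_p=t^{(2p+1)/(2p+2)}$. Consider random polynomials $P$ of degree at most $p$ with $P(0)=0$, applied to each coordinate of $X$. If $L/L_p\to0$, there is such a $P$, depending only on the $a_j$, with $\tv(X+P(X),S)\to0$. If $L/L_p\to\infty$, then $\tv(X+P(X),S)\to1$ for every such $P$, however it depends on the $a_j$ and on $W$.
\item[(c)] If $L/\sqrt t\to\lambda\in(0,\infty)$, then $\tv(X,S)$ tends to the total variation distance between two centered normal laws of variances $1$ and $1+\beta\lambda^2/16$.
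\end{itemize}
\end{theorem}

The parameter $t$ may grow arbitrarily slowly. The limit considered in \cite{AJS}, first $N\to\infty$ and then $c\to0$, is therefore included.

\section{Dynamical Analysis}\label{dyn}

As in \cite{AJS}, we first average over $W$ at fixed diagonal. The map $\cU_\nu$ does not change when $\nu$ is translated, so we may choose the origin of energy. Fix $0<\delta\le1/10$ and $C_0\ge4$. Call $\nu$ \emph{regular} if $|\cN_0(0)-k|\le t$ and, for some real $v$,
\begin{equation}\label{reg}
\begin{gathered}
|m_0|\le C_0\quad\text{on }\Sigma=\{|\re w|\le t^{1+\delta},\ \im w\ge t\},\\
|m_0-v-i\pi|\le t^{-\delta}\quad\text{on }\Sigma\cap\{\im w\le t^{1+\delta}\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{fixed}
Let the $a_j$ in \eqref{model} be deterministic, with $\nu=\sum\delta_{a_j}$ regular, and let $1\le L\le N-k$. Then
\[
\tv(Y,S)\le C\big(\sqrt{L/t}+t^{-\delta/20}\big),
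\]
where $C$ depends only on $\delta$ and $C_0$. If $t\to\infty$ and $L/t\to\infty$, then $\tv(Y,S)\to1$.
\end{theorem}

The eigenvalues are the values at time $s=t$ of Dyson's Brownian motion \cite{Dyson},
\[
dx_j=\sqrt{2/\beta}\,dB_j+\sum_{l\ne j}\frac{ds}{x_j-x_l}.
\]
We compare it with a diffusion of a finite block of particles. For this diffusion, the expectation of any bounded function of $L$ spacings has a gradient which is small and concentrated near those spacings (Lemma~\ref{grad}). It follows that the block forgets its initial state (Lemma~\ref{memory}). Both the RP levels and a suitably deformed Gaussian spectrum follow the block dynamics up to a small error in the drift (Lemma~\ref{compare}). Hence their spacings have nearly the same law.

\subsection*{Building blocks}

We may assume that $t$ is large. A quantity is \emph{negligible} if it is $O(t^{-D})$ for every $D$. Put
\[
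\sigma=\delta/4,\quad M=t^{\sigma/20},\quad \ell=t^{1+\sigma},\quad K=\lceil t^{1+3\sigma/2}\rceil,\quad \epsilon_*=\sqrt{L/t}+t^{-\sigma/5}.
\]
Dropping coordinates does not increase $\tv$. For the upper bound we may therefore assume $t^{1-\sigma}\le L\le t/20$. Fix a smooth even function $\theta$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$.

We use three known facts about the Gaussian ensembles. Let $\kappa_j$ be the semicircle quantile corresponding to $\xi_j$, and let $\hat\jmath\ge1$ be the rank of $\xi_j$ counted from the nearer edge.
\begin{itemize}
\item[(G1)] For all $\epsilon,D>0$, with probability $1-O(n^{-D})$, we have $|\xi_j-\kappa_j|\le n^\epsilon(n/\hat\jmath)^{1/3}$ for all $j$ \cite{BEY}. Note that $\kappa_j=j+O(1)$ for $|j|\le n^{2/3}$.
\item[(G2)] The difference between $\sum_j(\xi_j-z)^{-1}$ and its semicircle value has $L^2$ norm at most $C/\im z$, for $\im z>0$ and $|z|\le n/C$ \cite[Theorem 1.1]{BMP}.
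\item[(G3)] If $\omega\in C_c^\infty$ and $n=L^6\to\infty$, then $\sum_j\omega(\xi_j/L)-L\int\omega$ converges to a centered normal law of variance $\|\omega\|^2/(\beta\pi)$ \cite{BL}. Here $\|\omega\|^2=\frac1{2\pi}\iint\big(\frac{\omega(x)-\omega(y)}{x-y}\big)^2dx\,dy$.
\end{itemize}

We also need two elementary formulas for a finite measure $\mu$ with Stieltjes transform $m$. Its distribution function has the harmonic extension $\cN(z)=-\pi^{-1}\int\arg(y-z)\,\mu(dy)$, which tends to half the mass at $i\infty$. It satisfies
\begin{equation}\label{count}
d\cN=\pi^{-1}\im(m\,dz),\qquad |\cN(E+i\eta)-\cN(E)|\le C\eta\,|m(E+i\eta)| .
\end{equation}
The inequality follows from $|\arctan u-u/(1+u^2)|\le Cu^2/(1+u^2)$. Next, also for signed $\mu$, and for $|\zeta-E|\le R/4$,
\begin{equation}\label{far}
\Big|\int\frac{1-\theta((y-E)/R)}{y-\zeta}\,\mu(dy)\Big|\le \frac C{R^{3}}\int_{|\re z-E|,|\im z|\le R}|\im z|\,|m(z)|\,d^2z .
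\end{equation}
This is the Cauchy--Pompeiu formula for $(1-\tilde\theta(z))/(z-\zeta)$, with $\tilde\theta(E+R(p+iq))=(\theta(p)+iq\theta'(p))\theta(q)$.

\begin{lemma}\label{profile}
Let $\nu$ be regular and $t/2\le s\le t$. Then $m_s$ extends analytically to $|\re z|\le t^{1+\delta}/2$, $\im z\ge-t/4$, and there $w_s(z)=z+sm_s(z)\in\Sigma$. For real $|q|\le3K$ the equation $\cN_s(\gamma(s,q))=k+q$ defines a smooth function with $|\gamma(s,0)|\le Ct$ and
\begin{equation}\label{P}
|\gamma'-1|+t|\gamma''|+t^2|\gamma'''|+|\dot\gamma+v|+t|\dot\gamma'|\le Ct^{-\delta}.
\end{equation}
Here a prime denotes $\partial_q$ and a dot denotes $\partial_s$.
\end{lemma}

\begin{proof}
Solve $w=z+sm_0(w)$ by Rouch\'e's theorem. If $\im z\le t^{1+\delta}/2$, use the disc of radius $t/4$ about $z+s(v+i\pi)$. Otherwise use the disc of radius $2C_0t$ about $z$. In the first case $|m_s-v-i\pi|\le t^{-\delta}$, and Cauchy's estimate bounds the $j$-th derivative of $m_s$ on the real axis by $C_jt^{-j-\delta}$. Moreover
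\begin{equation}\label{HJ}
\cN_s(z)=\cN_0(w_s(z))-\frac s{2\pi}\im\big(m_s(z)^2\big),
\end{equation}
because the two sides have the same differential and the same limit at $i\infty$. With \eqref{count} this gives $\cN_s(0)=k+O(t)$, and so $\gamma(s,0)=O(t)$. Finally $\gamma'=1/\rho_s(\gamma)$, and $\partial_sm_s=m_sm_s'$ gives $\dot\gamma=-\re m_s(\gamma)$. This proves \eqref{P}.
\end{proof}

Write $\gamma_j(s)=\gamma(s,j)$. For the rest of this section we relabel $x_{k+j}$ as $x_j$, and put $\hat m_s(z)=\sum_j(x_j(s)-z)^{-1}$. The next lemma follows the method of characteristics of \cite{HL,vSW}. We prove it because we need errors that depend on $t$ and not on $N$.

\begin{lemma}\label{rigid}
On an event $\Omega$ whose complement has negligible probability, for all $s\in[t/2,t]$,
\begin{equation}\label{LL}
|\hat m_s(z)-m_s(z)|\le \frac M{\im z}\quad(|\re z|\le3K,\ \im z>0),\qquad |x_j(s)-\gamma_j(s)|\le M\quad(|j|\le2K).
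\end{equation}
If in addition $\im z\ge t$, then $\E[1_\Omega|\hat m_s(z)-m_s(z)|^2]\le C/(\im z)^2$.
\end{lemma}

\begin{proof}
Put $\epsilon=\sigma/80$. For $w\in\Sigma$ let $z_r=w-rm_0(w)$, $\eta_r=\im z_r$ and $V_r=\hat m_r(z_r)-m_0(w)$. Stop when $r=t$, or $\eta_r=t^{3\epsilon}$, or $|V_r|=t^{2\epsilon}/\eta_r$. It\^o's formula gives
\[
dV=d\mathcal M+\big[V\hat m'+(\tfrac1\beta-\tfrac12)\hat m''\big]dr .
\]
Before stopping, $|\hat m'|\le(\im m_0(w)+|V|)/\eta_r$, $|\hat m''|\le C\eta_r^{-2}$, and the martingale $\mathcal M$ has quadratic variation at most $C\eta_r^{-3}dr$.

By \eqref{reg}, either $\eta_0\le2C_0t$ and $\im m_0(w)\ge3$, or $\eta_r\ge\eta_0/2$ throughout. In both cases $\int_0^r\eta_u^{-j}du\le C(t/\eta_0)\eta_r^{1-j}$ for $j=2,3$. Apply the exponential martingale inequality on each dyadic range of $\eta_r$. Except with probability $C\exp(-\eta_0^\epsilon)$,
\[
|\mathcal M_r|+\int_0^r|\hat m''|\,du\le\eta_0^\epsilon(t/\eta_0)^{1/2}/\eta_r\quad\text{for all }r .
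\]
Since $\int|V|/\eta\le Ct^{-\epsilon}$, we have $\exp\int_u^r|\hat m'|\le2\eta_u/\eta_r$. Gronwall's inequality now yields
\[
|V_r|\le Ct^\epsilon\log t\,(t/\eta_0)^{1/4}/\eta_r .
\]
In particular the third stopping condition is not met.

Take a union bound over a grid in $\Sigma$ of mesh $(\im w)^{-3}$, and interpolate using $|m'|\le\im m/\im z$. By Lemma~\ref{profile}, for all $s\in[t/2,t]$, $|E|\le3K$ and $\eta\ge\eta_*=2t^{3\epsilon}$,
\[
|(\hat m_s-m_s)(E+i\eta)|\le \frac{t^{2\epsilon}}{\eta}\Big(\frac t{t+\eta}\Big)^{1/4}.
\]
For $\eta<\eta_*$, monotonicity of $\eta\im\hat m_s$ gives $|\hat m_s'|\le C\eta_*/\eta^2$, and hence $|\hat m_s|\le C\eta_*/\eta$. Integrating the last display from $\eta_*$ to $\infty$ and using \eqref{count}, we see that the eigenvalue counting function is within $C\eta_*$ of $\cN_s$. Since $M=t^{4\epsilon}$, this proves \eqref{LL}.

For $\im z\ge t$ use the single characteristic with $w=w_s(z)$. The Gronwall factor is then bounded, and Doob's inequality gives the $L^2$ estimate.
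\end{proof}

\subsection*{The block dynamics}

Until Lemma~\ref{compare}, $\gamma$ may be any smooth function satisfying \eqref{P} with $v$ bounded. Put $\phi_R(d)=\theta(d/R)/d$ and $\phi=\phi_\ell$. Sums over pairs omit equal indices. On the block $I=\{-K,\dots,K\}$, for $t/2\le r\le t$, consider
\begin{equation}\label{block}
dy_j=\sqrt{2/\beta}\,dB_j+\Big[\sum_{l\in I}\phi(y_j-y_l)+f_j(r)\Big]dr,\qquad f_j=\dot\gamma_j-\sum_{l\in I}\phi(\gamma_j-\gamma_l).
\end{equation}
Short-range approximations of this kind were used in \cite{EY,LSY}. The drift differs from Dyson's by a bounded smooth term. So there is a unique strong solution from every strictly ordered starting point, and it has no collisions. The function $\gamma_j(r)$ solves \eqref{block} without noise.

To estimate $f_j$ we introduce
\[
\Psi(p,q)=\frac{\phi(p-q)}{\gamma'(p)}-\phi(\gamma(p)-\gamma(q))
=\frac{\theta(d/\ell)}{\gamma'(p)\bar\gamma}\,\frac{\bar\gamma-\gamma'(p)}d+\frac{\theta(d/\ell)-\theta(\bar\gamma d/\ell)}{\bar\gamma d},
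\]
where $d=p-q$ and $\bar\gamma=(\gamma(p)-\gamma(q))/d$. This function is smooth and vanishes for $|d|\ge2\ell$. By \eqref{P} and the oddness of $\phi$,
\begin{equation}\label{Psi}
|\Psi|+t|\nabla\Psi|\le Ct^{-1-\delta},\qquad f_j=\dot\gamma_j+\sum_l\Psi(j,l)=-v+O(t^{-\sigma})\quad(|j|\le K/2).
\end{equation}
For all $j\in I$ we have $|f_j|\le C\log t$.

The linearization of \eqref{block} is $\dot u=-\mathcal Lu$, where
\[
(\mathcal Lu)_j=\sum_lA_{jl}(u_j-u_l),\qquad \phi(y_j-y_l)^2\le A_{jl}:=-\phi'(y_j-y_l)\le \frac C{(y_j-y_l)^2}.
\]
The rates are symmetric and nonnegative. Hence the linearized flow contracts both the Euclidean norm $|\cdot|$ and the supremum norm. The same holds for the difference of two solutions driven by the same noise.

Fix a smooth compactly supported $F_0:\mathbb R^L\to[0,1]$. \emph{No constant below depends on $F_0$.} Set
\[
F(y)=F_0\big((y_j-y_0)_{j=1}^L\big)\,\theta\Big(\frac{y_0-\gamma_0(t)}{4L}\Big)\theta\Big(\frac{y_L-\gamma_0(t)}{4L}\Big),\qquad G(s,y)=\E[F(y(t))\,|\,y(s)=y].
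\]
By interior parabolic regularity, $G$ is smooth on strictly ordered configurations and solves the backward equation. Its gradient is bounded, by the contraction property. Write $\psi(r)=\nabla G(r,y(r))$.

\begin{lemma}\label{grad}
(a) $|\nabla G(s,y)|^2\le C/(t-s)$.

(b) $\partial_jG(s,y)$ is uniformly negligible on $|y_j-\gamma_0(s)|\ge K/3$.

(c) Suppose $\max_j|y_j(t/2)-\gamma_j(t/2)|\le CM$. Let $\cR$ be the event that $|y_j(r)-\gamma_j(r)|\le t^{2/3}$ for all $j$ and $r$. Its complement has negligible probability, and
\[
\E\Big[1_\cR\sum_j(L^2+j^2)\psi_j(r)^2\Big]\le CL\qquad(t-2L\le r\le t-L).
\]
\end{lemma}

\begin{proof}
The martingale $G(r,y(r))$ takes values in $[0,1]$ and has differential $\sqrt{2/\beta}\,\psi\cdot dB$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{QV}
\E\Big(\int_s^t|\psi|^2dr\Big)^2\le C .
\end{equation}
By contraction, $|\nabla G(s,y)|\le\E|\psi(r)|$ for every $r\ge s$. This proves (a).

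The vector $y-\gamma$ has a drift of the form $-\tilde{\mathcal L}(y-\gamma)$, again with symmetric nonnegative rates. Hence $e^{-r/(\beta t)}\sum_j\cosh((y_j-\gamma_j)/\sqrt t)$ is a supermartingale, and $\cR$ fails with probability at most $CK\exp(-t^{1/6})$.

For the remaining claims we use weights depending on the particle positions, as in the finite speed estimate of \cite{BY}. Let $\chi\ge0$ be smooth, bounded and zero on $[-4L,4L]$. Write $\chi_j=\chi(y_j-\gamma_0(r))$, and similarly $\chi_j',\chi_j''$. Put $g_j=\chi_j\psi_j$ and $Q(r)=\sum_jg_j^2$. The cutoffs in $F$ give $Q(t)=0$, however rapidly $F_0$ varies. Differentiating the backward equation, we obtain
\[
d\psi_j=(\mathcal L\psi)_j\,dr+\sqrt{2/\beta}\,\sum_l\partial_l\partial_jG\,dB_l .
\]
For $R\in\{L,\ell\}$ write the drift of $y_j-\gamma_0$ as $\sum_l\phi_R(y_j-y_l)+b_j$. Through $\mathcal L$ and $\phi_R$, a pair $j<l$ contributes to the drift of $Q$ the amount
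\begin{multline*}
2A_{jl}\big[(g_j-g_l)^2-(\chi_j-\chi_l)^2\psi_j\psi_l\big]\\
+2\phi_R(y_j-y_l)\big[(g_j-g_l)(\chi_j'\psi_j+\chi_l'\psi_l)+(\chi_l\chi_j'-\chi_j\chi_l')\psi_j\psi_l\big].
\end{multline*}
Since $\phi_R^2\le A_{jl}$, we can complete the square in $g_j-g_l$. The terms containing second derivatives of $G$ are at least
\[
\frac2\beta\sum_j\big[(\chi_j\partial_j^2G+2\chi_j'\psi_j)^2-4\chi_j'^2\psi_j^2\big].
\]
The drift of $Q$ is therefore at least $-C\mathcal T$, where
\begin{multline}\label{T}
\mathcal T=\sum_j\big(\chi_j|\chi_j'b_j|+\chi_j|\chi_j''|+\chi_j'^2\big)\psi_j^2+\sum_{j,l}A_{jl}(\chi_j-\chi_l)^2|\psi_j\psi_l|\\
+\sum_{|y_j-y_l|\le R}\Big(\chi_j'^2\psi_j^2+\frac{|\chi_l\chi_j'-\chi_j\chi_l'|}{|y_j-y_l|}|\psi_j\psi_l|\Big).
\end{multline}
No singular coefficient remains. Since $Q$ is bounded, $\E Q(s)\le C\,\E\int_s^t\mathcal T\,dr$.

For (b) take $R=\ell$, so that $|b_j|\le C\log t$. Choose $\chi$ with $\ell|\chi'|+\ell^2|\chi''|\le C(1+\chi)$ and with $1+\chi=e^{K/(4\ell)}$ outside $[-K/3,K/3]$. Only pairs within distance $\ell$ occur in \eqref{T}. Thus $\mathcal T\le CK\ell^{-2}(Q+|\psi|^2)$ for every configuration. Since $tK/\ell^2\le1$, Gronwall's inequality and \eqref{QV} give $Q(s)\le C$ for the process started from $y$ at time $s$. This proves (b).

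For (c) take $R=L$. Choose $\chi\le3K$ with $|\chi'|\le1$, $|\chi''(y)|\le C/(L+|y|)$, and $\chi(y)\ge|y|-5L$ for $|y|\le2K$. On $\cR$, the number $L+\chi_j$ is comparable to $L+|j|$, and each particle has $O(L)$ neighbors within distance $L$.

On $\cR$ we also have $|b_j|\le C(1+\chi_j/L)$. Indeed, $\phi-\phi_L$ is odd and has derivative $O(1/(L^2+d^2))$. For $|j|\le K/2$ this gives $\sum_l(\phi-\phi_L)(y_j-y_l)=O(t^{-\delta}\log t+t^{2/3}/L)$. For the other $j$ the bound $|b_j|\le C\log t$ suffices.

The second sum in \eqref{T} is at most $C(\sum|\psi_j|)^2$. On $\cR$, the Cauchy--Schwarz inequality bounds this by $CL^{-1}\sum(L^2+\chi_j^2)\psi_j^2$. Hence $\mathcal T\le C(L|\psi|^2+Q/L)$ on $\cR$. Off $\cR$ we have $\mathcal T\le t^C|\psi|^2$, whose contribution is negligible by \eqref{QV}. It follows that
\[
\E Q(r)\le CL+\frac CL\int_r^t\E Q(r')\,dr' ,
\]
and so $\E Q(r)\le CL$ for $r\ge t-2L$. Together with (a), this proves (c).
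\end{proof}

\begin{lemma}\label{memory}
Write $\gamma=(\gamma_j(t/2))_{j\in I}$. Let $u^0$ be a random vector such that $\gamma+u^0$ is strictly ordered, $\max_j|u^0_j|\le3M$, and
\begin{equation}\label{D}
\E\Big|\sum_{j\in I}\frac{u^0_j}{(j-\zeta)^2}\Big|^2\le\frac C{(\im\zeta)^2}\qquad(|\re\zeta|\le\ell,\ t\le\im\zeta\le\ell).
\end{equation}
Then $\E|G(t/2,\gamma+u^0)-G(t/2,\gamma)|\le C\epsilon_*$.
\end{lemma}

\begin{proof}
Put $U(\zeta)=\pi^{-1}\im\sum_ju_j^0/(j-\zeta)$ and $\bar u=U(i\pi t/2)=O(M)$. The dynamics commutes with translations, and the cutoffs in $F$ equal one on $\cR$. Hence $G(t/2,\gamma+\bar u)-G(t/2,\gamma)$ is negligible.

Start \eqref{block} from $y^\alpha=\gamma+\alpha u^0+(1-\alpha)\bar u$, $0\le\alpha\le1$, with noise independent of $u^0$. Let $\dot u=-\mathcal Lu$ with $u(t/2)=u^0$. Conditionally on $u^0$, the derivative $\partial_\alpha G(t/2,y^\alpha)$ equals $\E\sum_p\psi_p(s)(u_p(s)-\bar u)$ for every $s$. By Lemma~\ref{grad}, for $t-2L\le s\le t-L$ and up to a negligible error,
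\begin{equation}\label{dual}
\big(\E|\partial_\alpha G(t/2,y^\alpha)|\big)^2\le CL\,\E\Big[1_\cR\sum_p\frac{(u_p(s)-\bar u)^2}{L^2+p^2}\Big].
\end{equation}
The indices $|p|>\ell$ contribute at most $CM^2L/\ell$.

Fix $|p|\le\ell$. We follow Bourgade's observable \cite{Bou},
\[
\Phi_r=\frac1\pi\im\sum_j\frac{u_j(r)}{y_j(r)-\zeta_r},\qquad \zeta_r=\gamma_p(r)+i\eta_r,\quad \eta_r=t^{3/4}+\pi(s-r),\quad t/2\le r\le s .
\]
For $g(y)=1/(y-\zeta)$ and $d=y_j-y_l$ one has the identity
\[
\phi(d)g'(y_j)+A_{jl}\big(g(y_l)-g(y_j)\big)=\frac{\theta(d/\ell)}{(y_j-\zeta)^2(y_l-\zeta)}-\frac{\theta'(d/\ell)}{\ell d}\big(g(y_l)-g(y_j)\big).
\]
Stop the process when the inequalities defining $\cR$ first fail. Until then, the last term contributes $O(M/\ell)$ to the drift of $\Phi$, and the It\^o correction contributes $O(M\eta_r^{-2})$. The martingale part has $L^2$ norm $O(Mt^{-3/4})$. The rest of the drift is $\pi^{-1}\im\sum_ju_j\mathcal B_j/(y_j-\zeta_r)^2$, with
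\[
\mathcal B_j=\dot\gamma_p-f_j-i\pi+\sum_l\frac{\theta((y_j-y_l)/\ell)}{y_l-\zeta_r}.
\]

Here $y_l-\zeta_r=(l-p-i\eta_r)(1+O(t^{-2\sigma}))$, and the numerator equals $\theta((p-l)/\ell)+O(t^{-2\sigma}+|j-p|/\ell)$. By symmetry about $p$, the sum of $\theta((p-l)/\ell)/(l-p-i\eta_r)$ is $i\pi+O(\eta_r/\ell+1/\eta_r)$. With the bounds on $f_j$ we get
\[
|\mathcal B_j|\le Ct^{-\sigma}+C\ell^{-1}|j-p|\log t .
\]
Summing over $j$ and integrating in time, we find that $1_\cR(\Phi_s-\Phi_{t/2})$ has $L^2$ norm at most $CMt^{-\sigma}\log^2t$. Also $\Phi_{t/2}=U(p+i\eta_{t/2})+O(Mt^{-2\sigma})$.

At time $s$, on $\cR$, the weights $\pi^{-1}\im(y_j-\zeta_s)^{-1}$ sum to $1+O(t^{-\sigma})$. Those with $0<|y_j-y_p|\le\ell/2$ are at most $Ct^{3/4}A_{jp}$. Those with $|y_j-y_p|>\ell/2$ sum to $O(t^{3/4}/\ell)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{hom}
\E\big[1_\cR|u_p(s)-U(p+i\eta_{t/2})|^2\big]\le Ct^{-\sigma}+Ct^{3/4}\,\E\sum_jA_{jp}(u_j-u_p)^2 .
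\end{equation}
The energy identity gives $\int\sum_{j,p}A_{jp}(u_j-u_p)^2ds\le|u^0|^2\le CKM^2$. After averaging over $s\in[t-2L,t-L]$, the errors \eqref{hom} thus contribute at most $Ct^{-\sigma}+Ct^{3/4}KM^2/L^2\le Ct^{-\sigma}$ to \eqref{dual}.

Finally, $\eta_{t/2}=\pi t/2+O(L)$ lies in $[t,2t]$. Join $i\pi t/2$ to $p+i\eta_{t/2}$ by two vertical segments and a horizontal one at height $\max(|p|,\pi t/2)$. Integrating \eqref{D} along this path gives
\[
\E|U(p+i\eta_{t/2})-\bar u|^2\le C\log^2\big(1+(L+|p|)/t\big).
\]
This contributes at most $CL/t$ to \eqref{dual}. Integration over $\alpha$ completes the proof.
\end{proof}

\subsection*{Comparison with the Gaussian ensemble}

We deform the Gaussian spectrum by the map $\gamma(s,\cdot)$. Static changes of variables of this type were introduced in \cite{transport}.

\begin{lemma}\label{compare}
Each of the following numbers is within $C\epsilon_*$ of $G(t/2,\gamma)$:
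\begin{itemize}
\item[(a)] $\E F_0\big((x_j(t)-x_0(t))_{j=1}^L\big)$, when $\gamma$ is the function of Lemma~\ref{profile};
\item[(b)] $\E F_0\big((\gamma(t,\xi_j)-\gamma(t,\xi_0))_{j=1}^L\big)$, for any $\gamma$ satisfying \eqref{P} and any $t^3\le n\le t^6$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The process $(x_j)_{j\in I}$ solves \eqref{block} with the additional drift
\[
e_j=\sum_{l\notin I}\phi(x_j-x_l)+\Lambda(x_j)-f_j,\qquad \Lambda(E)=\sum_{{\rm all}\ l}\frac{1-\theta((E-x_l)/\ell)}{E-x_l}.
\]
Let $\tau$ be the first time in $[t/2,t]$ at which \eqref{LL} fails, or $t$ if there is none. Before $\tau$ we can write $x_j=\gamma(q)$ with $|q-j|\le2M$. By \eqref{far} and $\dot\gamma=-\re m_s(\gamma)$,
\[
\Lambda(x_j)=\dot\gamma(q)+\int\Psi(q,q')\,dq'+O(M/\ell).
\]
Thus $\Lambda(x_j)=O(1)$ on $I$. By \eqref{Psi}, $|e_j|\le CM/\ell$ for $|j|\le K/2$.

For the other indices a polynomial bound is enough. Apply It\^o's formula to $\sum_{j\in I}x_j^2$. In its drift, every term $2x_j\phi(x_j-x_l)$ with $j\in I$ and $l\notin I$ is at most $-K|\phi(x_j-x_l)|$. All other terms together are $O(K^2)$. Hence $\E\int_{t/2}^\tau\sum_j|e_j|\,ds\le t^C$.

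Now apply It\^o's formula to $G(s,(x_j(s))_{j\in I})$ between $t/2$ and $\tau$. Its expectation changes by $\E\int e\cdot\nabla G\,ds$. By Lemma~\ref{grad}(b), the indices $|j|>K/2$ contribute negligibly. By Lemma~\ref{grad}(a), the others contribute at most
\begin{equation}\label{cost}
C\sqrt{tK}\,M/\ell\le Ct^{-\sigma/5}.
\end{equation}

It remains to check \eqref{D} for $u^0_j=1_\Omega(x_j-\gamma_j)(t/2)$. Given $\zeta=p+ih$, put $\zeta'=\gamma(p)+ih$ and $\varphi(y)=\theta(2(y-\gamma_0)/K)/(y-\zeta')$. On $\Omega$, with an error $O(1/h)$ in each step,
\begin{equation}\label{chain}
-\sum_{j\in I}\frac{u^0_j}{(j-\zeta)^2}\simeq\sum_j\varphi'(\gamma_j)u^0_j\simeq\sum_j\varphi(x_j)-\int\varphi\rho_{t/2}\simeq(\hat m_{t/2}-m_{t/2})(\zeta').
\end{equation}
The first step uses \eqref{P} and $M/K\le1/h$. The second uses Taylor's formula and $\int|\varphi'|\le C/h$. The third is \eqref{far}. Lemma~\ref{rigid} gives \eqref{D}, and Lemma~\ref{memory} proves (a).

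(b) Put $z_j(s)=\gamma(s,\xi_j)$ for $j\in I$, and
\[
\Upsilon(\xi)=\prod_{{\rm all}\ j}\theta\Big(\frac{\xi_j-\kappa_j}{M(n/\hat\jmath)^{1/3}}\Big).
\]
By (G1), $\E(1-\Upsilon)$ and $\E|\nabla\Upsilon|$ are negligible. The density of $\xi$ is proportional to $\prod_{j<l}|\xi_j-\xi_l|^\beta\exp(-\beta\pi^2\sum\xi_j^2/4n)$.

Differentiate $\E[\Upsilon G(s,z(s))]$ in $s$, insert the backward equation, and integrate its second derivatives by parts once. The density vanishes at collisions and $\nabla G$ is bounded, so a cutoff near collisions can be removed without boundary terms. Apart from terms containing $\nabla\Upsilon$, the result is $\E[\Upsilon\,e\cdot\nabla G]$, where now
\[
e_j=\dot\gamma(\xi_j)-f_j-\sum_{l\in I}\phi(z_j-z_l)+\frac1{\gamma'(\xi_j)}\Big[\sum_{{\rm all}\ l}\frac1{\xi_j-\xi_l}-\frac{\pi^2\xi_j}{2n}\Big]-\frac{\gamma''(\xi_j)}{\beta\gamma'(\xi_j)^2}.
\]

Split $1/d$ into $\phi(d)$ and a remainder, whose derivative is $O(1/(\ell^2+d^2))$. On the support of $\Upsilon$, the sum of the remainders differs from its semicircle integral by $O(M/\ell)$. That integral is $O(K/n)$, and $K/n\le1/\ell$. Therefore
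\[
e_j=\dot\gamma(\xi_j)-f_j+\sum_{l\in I}\Psi(\xi_j,\xi_l)+\frac1{\gamma'(\xi_j)}\sum_{l\notin I}\phi(\xi_j-\xi_l)+O(M/\ell).
\]
By \eqref{Psi} this is $O(M/\ell)$ for $|j|\le K/2$.

Integration by parts in the direction $\sum_{l>K}\partial_l$ gives
\[
\E\sum_{j\le K<l}\frac1{\xi_l-\xi_j}=\frac{\pi^2}{2n}\,\E\sum_{l>K}\xi_l\le t^C ,
\]
and the same holds at the left end of $I$. So $\E[\Upsilon\sum|e_j|]\le t^C$. As before, the total change of $\E[\Upsilon G]$ is bounded by \eqref{cost}.

On $\{\Upsilon>0\}$ put $u_j^0=z_j(t/2)-\gamma_j(t/2)=\xi_j-j+O(Mt^{-\delta})$, and put $u^0=0$ elsewhere. The computation \eqref{chain}, applied to $\xi$ with (G2) and with \eqref{far} taken in $L^2$, gives \eqref{D}. Lemma~\ref{memory} proves (b).
\end{proof}

Apply part (b) with $\gamma(s,q)=q$, $\delta=1/10$ and $t=n^{1/3}$, and take the supremum over $F_0$. This bounds $\tv(\Xi^n,\Xi^{n'})$ for $n\le n'\le n^2$. The bounds are summable along $n,n^2,n^4,\dots$. Hence the limit $S$ exists, and
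\begin{equation}\label{S}
\tv(\Xi^n,S)\le C\big(L^{1/2}n^{-1/6}+n^{-1/600}\big).
\end{equation}

The last lemma says that a smooth displacement by much less than one spacing cannot be detected.

\begin{lemma}\label{deform}
Let $n^{1/7}\le L\le n^{1/3}$. Let $h(y;b)$ be smooth with bounded derivatives for $|y|\le4L$, $b\in\mathbb R$. Suppose $h(0;b)=0$ and $L|\partial_yh|\le\epsilon$ there. Then
\[
\tv\big(\Xi^n+h(\Xi^n;\xi_0),\,\Xi^n\big)\le C\epsilon+C/n .
\]
\end{lemma}

\begin{proof}
We may assume that $\epsilon$ is small. By (G1) we may multiply $h$ by $\theta(y/4L)$. Let $T_\alpha$ act on matrices by keeping the eigenvectors and replacing $\xi_j$ by $\xi_j+\alpha h(\xi_j-\xi_0;\xi_0)$. This map preserves $\xi_0$ and the order of the eigenvalues.

The velocity field $V=(\partial_\alpha T_\alpha)\circ T_\alpha^{-1}$ moves $\xi_j$ at a rate $V_j=g(\xi_j-\xi_0;\xi_0)$. Here $g(0;b)=0$, $|\partial_yg|\le C\epsilon/L$, and $g=0$ for $|y|\ge4L$. In the eigenbasis, the derivative $DV$ acts on diagonal matrices by $(\partial_lV_j)$. It multiplies each off-diagonal entry by $(V_j-V_l)/(\xi_j-\xi_l)$. In particular $V$ is Lipschitz.

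Let ${\rm div}^*V$ be its Gaussian divergence, defined by $\E[V\cdot\nabla\mathcal F]=\E[\mathcal F\,{\rm div}^*V]$. The standard second moment identity \cite[Section 1.3]{Nualart} gives
\[
\E({\rm div}^*V)^2=\E\Big[\frac{\beta\pi^2}{2n}\sum_jV_j^2+\sum_{j,l}\partial_lV_j\,\partial_jV_l+\beta\sum_{j<l}\Big(\frac{V_j-V_l}{\xi_j-\xi_l}\Big)^2\Big],
\]
where the middle sum includes $j=l$. Since $V_0\equiv0$, only those diagonal terms survive. The right side is at most $C\epsilon^2\,\E(\mathcal D+\mathcal D^2)$, with $\mathcal D=\sum_jL/(L^2+(\xi_j-\xi_0)^2)$. By (G1) it is at most $C\epsilon^2$.

For a Lipschitz function $\mathcal F$ with $|\mathcal F|\le1$, put $\mathcal F_\alpha=\mathcal F\circ T_1\circ T_\alpha^{-1}$. Then $|\partial_\alpha\E\mathcal F_\alpha|=|\E[V\cdot\nabla\mathcal F_\alpha]|\le C\epsilon$. Integrating over $\alpha\in[0,1]$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
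Take $n=\lceil t^3\rceil$ and write $\gamma(\cdot)=\gamma(t,\cdot)$. By Lemma~\ref{compare}, $Y$ is within $C\epsilon_*$ of $\Xi^n+h(\Xi^n;\xi_0)$ in total variation, where
\[
y+h(y;b)=\cU_\nu\big(\gamma(b+y)-\gamma(b)\big).
\]
For $|b|\le4M$ and $|y|\le4L$ we have $|h|\le C|b|$, and so
\[
1+\partial_yh=\gamma'(b+y)/\gamma'(y+h)=1+O(Mt^{-1-\delta}).
\]
By (G1) we may multiply $h$ by $\theta(b/4M)$. Lemma~\ref{deform} and \eqref{S} then give the upper bound.

For the converse, let $0\ne\omega\in C_c^\infty(0,1)$ and define
\begin{equation}\label{Z}
Z(y)=\frac1L\sum_{j=1}^L\omega'(j/L)\,(y_j-j).
\end{equation}
Take $n=L^6$. By (G1) and Taylor's formula, $Z(\Xi^n)$ differs by $o(1)$ in probability from the statistic in (G3). Hence, by \eqref{S}, as $L\to\infty$,
\begin{equation}\label{ZS}
Z(S)\Rightarrow N\big(0,\|\omega\|^2/\beta\pi\big),\qquad \mathbb P\big(\max_j|S_j-j|\le L^{1/10}\big)\to1 .
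\end{equation}

We may assume $L\le\ell$. On $\Omega$ we have $Y_j-j=x_j-x_0-\gamma_j+\gamma_0+O(Mt^{-\delta})$. So, up to $o(1)$, $Z(Y)$ is an affine function of the eigenvalues whose coefficient vector has length $O(L^{-1/2})$. By the Hoffman--Wielandt and Gaussian Poincar\'e inequalities, that function has variance $O(t/L)\to0$. Thus $Z(Y)$ concentrates in deterministic intervals of vanishing length, and $Z(S)$ does not.
\end{proof}

\section{Results for the Random Diagonal}

We now average over the $a_j$ and prove Theorem~\ref{main}. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote bounds in probability.

\paragraph{Regularity and part (a).}
Translate $\nu$ so that its $k$-th point is at the origin. Translate $\nu^*$ so that the origin corresponds to $E_0$, and mark the quantities belonging to $\nu^*$ by a star. The Stieltjes transform of $\varrho$ is bounded and Lipschitz above a neighborhood of $E_0$. So $m_0^*$ is bounded and $C/N$-Lipschitz for $|\re w|\le N/C$, and $m_0^*(i0)=v+i\pi$ with $v$ real. With $\delta=\min(\kappa/3,1/10)$ the measure $\nu^*$ is regular, with an error $O(t^{-2\delta})$ in \eqref{reg}.

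Condition on the $k$-th smallest $\varepsilon_j$. With probability tending to one it lies within $N^{-1/2}\log N$ of $E_0$. The other entries then form two independent samples, to its left and to its right, of total intensity $N\varrho\,(1+O(N^{-1/2}\log N))$. Consequently, for $\im w\ge1$ and $|\re w|\le2t^{1+\delta}$,
\begin{equation}\label{iid}
\E m_0(w)=m_0^*(w)-\frac1w+O(N^{-1/2}\log^2N),\qquad {\rm Var}\,m_0(w)\le\frac C{\im w}.
\end{equation}
The error term is $o(t^{-1/2})$.

Cover $\Sigma$ by discs of radius $\eta/4$ at heights comparable to $\eta=2^jt$, using $O(t^\delta)$ discs for each $j\ge0$. The variance bound holds in the whole upper half plane, since $\varrho$ is bounded. By the mean value inequality and Chebyshev's inequality, $\sup_\Sigma|m_0-\E m_0|\le t^{-\delta}/2$ except with probability $O(t^{3\delta-1})$. Hence $\nu$ is regular with probability tending to one, and Theorem~\ref{fixed} gives (a).

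\paragraph{The map between the two unfoldings.}
Put $\Theta=\cU_\nu\circ\cU_{\nu^*}^{-1}$, so that $Y=\Theta(X)$ with probability tending to one. By (a), when $L=o(t)$ we may replace $X$ by $\Theta^{-1}(S)$, with $S$ independent of $\Theta$. We claim that
\begin{equation}\label{field}
\sqrt t\,\big(\Theta'(t\,\cdot)-1\big)\Rightarrow\mathcal X,\qquad \E\,\mathcal X(y)\mathcal X(0)=\frac2{y^2+4\pi^2},
\end{equation}
locally uniformly with all derivatives, where $\mathcal X$ is a centered stationary Gaussian process.

By \eqref{iid} and Lindeberg's theorem, $\sqrt t\,(m_0-m_0^*)(tw)$ converges in law to $\int dB(y)/(y-w)$, where $dB$ is white noise. The variance bound makes this convergence locally uniform in the upper half plane. By \eqref{dyson},
\[
(m_t-m_t^*)(z)=(1+O(t/N))\,(m_0-m_0^*)(w_t(z)),\qquad w_t(z)=z+t(v+i\pi)+o(t),
\]
for $|z|=O(t)$ and $\im z\ge-t/4$. So $\sqrt t\,(\rho_t-\rho_t^*)(t\,\cdot)$ converges, with all derivatives, to a translate of white noise smoothed by the Poisson kernel at height $\pi$. This process has the covariance in \eqref{field}.

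Let $\gamma$ and $\gamma^*$ be the points at which $\cN_t$ and $\cN_t^*$ equal $k$. Subtract the two versions of \eqref{HJ} at $z=\gamma^*$. We have $w_t-w_t^*=t(m_t-m_t^*)=O_{\mathbb P}(\sqrt t)$. By \eqref{count}, $(\cN_0-\cN_0^*)(i)=O_{\mathbb P}(1)$. Integrating \eqref{iid} along the segment from $i$ to $w_t^*$ gives $(\cN_0-\cN_0^*)(w_t^*)=O_{\mathbb P}(\sqrt t)$. Hence $\gamma-\gamma^*=O_{\mathbb P}(\sqrt t)$.

Such a shift changes $m_t^*$ by only $O_{\mathbb P}(\sqrt t/N)=o_{\mathbb P}(t^{-1/2})$. Moreover $\gamma^*/t$ is deterministic and bounded. Since $\Theta'(\cU_{\nu^*}(y))=\rho_t(\gamma+y)/\rho_t^*(\gamma^*+y)$, the claim \eqref{field} follows.

\paragraph{Part (b).}
Let $P_p$ be the Taylor polynomial of degree $p$ of $\Theta(y)-y$ at $0$, and let $R_p$ be the remainder. Put $\varkappa=(L/L_p)^{p+1}=L^{p+1}t^{-p-1/2}$.

Suppose $\varkappa\to0$. We may enlarge $L$ so that also $L\to\infty$. For $X=\Theta^{-1}(S)$ we have $X+P_p(X)=S+h(S)$ with $h=-R_p\circ\Theta^{-1}$. By \eqref{field}, $L\sup_{|y|\le4L}|h'|=O_{\mathbb P}(\varkappa)$. Lemma~\ref{deform} with $n=L^6$, together with \eqref{S}, proves the first assertion. It does so even conditionally on the diagonal.

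Suppose $\varkappa\to\infty$. Dropping coordinates, we may assume $\varkappa\le\log t$. By (a), the actual vector $Y=\Theta(X)$ then satisfies \eqref{ZS}. In \eqref{Z} let $\omega$ be the $p$-th derivative of a nonnegative bump function. Then $\omega'$ is orthogonal to polynomials of degree at most $p$, but not to $q^{p+1}$. The set
\[
\mathcal E=\big\{y:\ \max_j|y_j-j|\le L^{1/10},\ |Z(y)|\le\sqrt\varkappa\big\}
\]
contains $S$ with probability tending to one.

For an arbitrary $P$ put $\tilde P=P-P_p$, so that $X+P(X)=Y+\tilde P(X)-R_p(X)$. By \eqref{field}, uniformly for $0\le q\le2$,
\[
R_p(Lq)=\varkappa\,\big(\chi_Nq^{p+1}+o_{\mathbb P}(1)\big),\qquad \chi_N\Rightarrow\mathcal X^{(p)}(0)/(p+1)!\,,
\]
and this limit is a nondegenerate normal variable. Also $\max_j|X_j-j|\le L^{3/5}$ with probability tending to one.

Outside an event of vanishing probability that does not depend on $P$, the condition $X+P(X)\in\mathcal E$ forces $|\tilde P(X_j)|\le3L^{1/10}$ for all $j$. Interpolation at $p+1$ well separated points then gives $|\tilde P|+L|\tilde P'|\le CL^{1/10}$ on $[0,2L]$. Thus $\tilde P(X_j)=\tilde P(j)+o(1)$, and by orthogonality $\tilde P$ contributes $o(1)$ to $Z$. It follows that
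\[
Z(X+P(X))=Z(Y)-\varkappa\Big(\chi_N\int\omega'(q)q^{p+1}dq+o_{\mathbb P}(1)\Big).
\]
The right side exceeds $\sqrt\varkappa$ in modulus with probability tending to one. Hence $\mathbb P(X+P(X)\in\mathcal E)\to0$, which proves (b).

\paragraph{Part (c).}
By the conditional form of (b) with $p=1$, we may replace $X$ by $(1-b/L)^{-1}S$, where $b=L(1-\Theta'(0))$ is independent of $S$. By \eqref{field}, $b$ converges to a centered normal variable of variance $\lambda^2/(2\pi^2)$. Let $\Delta(J)$ be the total variation distance between centered normal laws of variances $1$ and $1+J\lambda^2/(2\pi^2)$.

The dilation changes $Z$ by $-b\int\omega+o_{\mathbb P}(1)$. So \eqref{ZS} gives
\begin{equation}\label{lower}
\liminf\tv(X,S)\ge\Delta\Big(\beta\pi\big({\textstyle\int}\omega\big)^2/\|\omega\|^2\Big).
\end{equation}

For an upper bound take $g\in C_c^\infty$ with $g'=1$ near $[0,1]$, and $n=L^6$. Define $\xi^b$ by $\xi_j=\xi_j^b-b\,g(\xi_j^b/L)$. With probability tending to one, $(\xi_j^b-\xi_0^b)_{j=1}^L=(1-b/L)^{-1}\Xi^n$. Write $g_j=g(\xi_j/L)$. For fixed $b$, the law of $\xi^b$ has density $e^{\Gamma_b}$ with respect to that of $\xi$, where
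\[
\Gamma_b=\beta\sum_{j<l}\log\Big(1-b\,\frac{g_j-g_l}{\xi_j-\xi_l}\Big)+\sum_j\log\Big(1-\frac bLg'(\xi_j/L)\Big)-\frac{\beta\pi^2}{4n}\sum_j\big[(\xi_j-bg_j)^2-\xi_j^2\big].
\]
The event in (G1) with $\epsilon=1/100$ has probability tending to one under both laws. On this event, convergence of Riemann sums gives $\partial_b^2\Gamma_b\to-J$ with $J=\beta\pi\|g\|^2$, uniformly for bounded $b$. Hence $\Gamma_b=bZ_g-b^2J/2+o(1)$ there, with $Z_g=\partial_b\Gamma_b|_{b=0}$.

As in Johansson's argument \cite{Joh}, the normalization $\E e^{\Gamma_b}=1$ for all $b$ forces $Z_g\Rightarrow N(0,J)$. Let $\E_b$ denote the average over $b$ alone. The distance between $\xi^b$ and $\xi$ is $\E(1-\E_be^{\Gamma_b})_+$. Its upper limit is at most $\E(1-\E_be^{bZ_g-b^2J/2})_+$, evaluated with the limiting normal laws, and this equals $\Delta(J)$. Passing to the spacings cannot increase the distance, so
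\begin{equation}\label{upper}
\limsup\tv(X,S)\le\Delta\big(\beta\pi\|g\|^2\big).
\end{equation}

Let $\omega_*(q)=\sqrt{q(1-q)}$ on $[0,1]$, extended by zero, and let $g_*$ be its Hilbert transform. Then $g_*(q)=q-\frac12$ on $[0,1]$, and
\[
\|g_*\|^2=\|\omega_*\|^2=\int\omega_*g_*'=\int\omega_*=\pi/8 .
\]
By dilating, mollifying and cutting off, we can approximate $\omega_*$ and $g_*$ in $H^{1/2}$ by admissible $\omega$ and $g$. Both \eqref{lower} and \eqref{upper} then tend to $\Delta(\beta\pi^2/8)$. This proves (c) and completes the proof of Theorem~\ref{main}.\qed

\paragraph{Discussion.}
At a separation of $s$ spacings, the relative density fluctuation in \eqref{field} has covariance
\[
\frac{2t}{s^2+4\pi^2t^2}=\frac1{\pi c}\,\frac1{s^2+c^{-2}} .
\]
This is exactly the Lorentzian $R_1(s)$ of \cite{AJS}. Theorem~\ref{main} distinguishes three regimes.
\begin{itemize}
\item For $L\ll\sqrt t$, the ensemble-unfolded sequence cannot be told from a Wigner--Dyson sequence. The first deviation is a random dilation. For $\beta=2$ the variance ratio in (c) is $1+\pi cL^2/4$.
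\item For $\sqrt t\ll L\ll t$, the two sequences can be told apart. The whole difference is the smooth random change of variable $\Theta$.
\item For $L\gg t$, removing $\Theta$ no longer suffices. At fixed diagonal the spectrum is stiffer than a Wigner--Dyson spectrum.
\end{itemize}

The closest earlier work is that of Duits and Johansson \cite{DJ}. For $\beta=2$ they proved central limit theorems for a smooth linear statistic. They found a transition at $L\asymp t$ for deterministic initial points. For independent initial points they found transitions at $L\asymp L_p$, where $p$ is the order of the first nonvanishing moment of the test function. These exponents are therefore due to them. Huang and Landon \cite{HL} proved the equilibrium central limit theorem for general $\beta$. Our converse statements also rest on linear statistics.

The main new assertion is the opposite one: below each threshold no statistic at all detects a deviation, in any of the three symmetry classes. The coupling and homogenization methods of \cite{BEYY,LSY,Bou}, on which Lemma~\ref{memory} builds, show that coupled spacings are numerically close. That does not control arbitrary functions of them, and Lemma~\ref{grad} supplies the missing step. Part (b) also explains the role of vanishing moments, for which \cite{DJ} had no intuitive account. Such moments remove the first Taylor coefficients of $\Theta$.

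\section{Conclusions}

For $1\ll t\le N^{1-\kappa}$, a sequence of $o(t)$ bulk spacings of the RP model is, up to a vanishing error in total variation, a Wigner--Dyson sequence passed through an independent smooth random map. Both scales discussed in \cite{AJS} are thus sharp thresholds. The scale $1/\sqrt c$ belongs to ensemble unfolding, and the scale $1/c$ to unfolding with the density of the individual sample. Polynomial corrections interpolate between them. This makes precise, for the present model, the numerical observation that a measured Thouless energy depends on the unfolding procedure \cite{unfold}.

The proofs use Gaussian off-diagonal entries and concern spacings at a fixed label. We have not computed the limiting distance at $L\asymp t$, and we do not claim that the rate in Theorem~\ref{fixed} is optimal.

\begin{thebibliography}{99}
\bibitem{Mehta} M.~L. Mehta, \emph{Random Matrices}, 3rd ed. (Elsevier, 2004).
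\bibitem{RP} N. Rosenzweig and C.~E. Porter, Phys. Rev. {\bf 120}, 1698 (1960).
\bibitem{exact} A. Pandey, Chaos Solitons Fractals {\bf 5}, 1275 (1995); T. Guhr, Phys. Rev. Lett. {\bf 76}, 2258 (1996); H. Kunz and B. Shapiro, Phys. Rev. E {\bf 58}, 400 (1998).
\bibitem{AJS} A. Altland, M. Janssen and B. Shapiro, \emph{Perturbation theory for the Rosenzweig--Porter matrix model}, cond-mat/9705227.
\bibitem{KKCA} V.~E. Kravtsov, I.~M. Khaymovich, E. Cuevas and M. Amini, New J. Phys. {\bf 17}, 122002 (2015).
\bibitem{replica} D. Venturelli, L.~F. Cugliandolo, G. Schehr and M. Tarzia, SciPost Phys. {\bf 14}, 110 (2023); V. Delapalme, L.~F. Cugliandolo, A.~K. Hartmann, M. Tarzia and D. Venturelli, arXiv:2607.09444.
\bibitem{LY} B. Landon and H.-T. Yau, \emph{Convergence of local statistics of Dyson Brownian motion}, Commun. Math. Phys. {\bf 355}, 949 (2017).
\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau, \emph{Fixed energy universality of Dyson Brownian motion}, Adv. Math. {\bf 346}, 1137 (2019).
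\bibitem{DJ} M. Duits and K. Johansson, \emph{On mesoscopic equilibrium for linear statistics in Dyson's Brownian motion}, Mem. Amer. Math. Soc. {\bf 255} (2018), arXiv:1312.4295.
\bibitem{HL} J. Huang and B. Landon, Probab. Theory Relat. Fields {\bf 175}, 209 (2019).
\bibitem{Biane} P. Biane, Indiana Univ. Math. J. {\bf 46}, 705 (1997).
\bibitem{Dyson} F.~J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962); G.~W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge, 2010), Section 4.3.
\bibitem{BEY} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, \emph{Edge universality of beta ensembles}, Commun. Math. Phys. {\bf 332}, 261 (2014).
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Commun. Math. Phys. {\bf 390}, 1017 (2022).
\bibitem{BL} F. Bekerman and A. Lodhia, \emph{Mesoscopic central limit theorem for general $\beta$-ensembles}, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 54}, 1917 (2018).
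\bibitem{vSW} P. von Soosten and S. Warzel, Lett. Math. Phys. {\bf 109}, 905 (2019).
\bibitem{EY} L. Erd\H{o}s and H.-T. Yau, J. Eur. Math. Soc. {\bf 17}, 1927 (2015).
\bibitem{BY} P. Bourgade and H.-T. Yau, Commun. Math. Phys. {\bf 350}, 231 (2017).
\bibitem{Bou} P. Bourgade, \emph{Extreme gaps between eigenvalues of Wigner matrices}, J. Eur. Math. Soc. {\bf 24}, 2823 (2022).
\bibitem{transport} M. Shcherbina, J. Math. Phys. {\bf 55}, 043504 (2014); F. Bekerman, A. Figalli and A. Guionnet, Commun. Math. Phys. {\bf 338}, 589 (2015).
\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. (Springer, 2006).
\bibitem{Joh} K. Johansson, Duke Math. J. {\bf 91}, 151 (1998).
\bibitem{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. {\bf 69}, 1815 (2016).
\bibitem{unfold} A.~D. Jackson, C. Mejia-Monasterio, T. Rupp, M. Saltzer and T. Wilke, \emph{Spectral ergodicity and normal modes in ensembles of sparse matrices}, cond-mat/0009332.
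\end{thebibliography}
\end{document}
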